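# The Time Needed to Explain Marginal Independencies with Few Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Every pattern of pairwise marginal independencies on $n$ variables can be explained by a directed acyclic graph (DAG) with hidden variables. We ask how long it takes, in the worst case, to come within a factor $r$ of the fewest hidden variables. Assuming the randomized Exponential Time Hypothesis, we determine the infimum $\kappa$ of the exponents $c$ for which time $2^{O(n^c)}$ suffices. We find $\kappa=2$ for $r=o(\log n)$, $\kappa=2-\beta$ for $r=\beta\ln n$ with $0<\beta\le1$, $\kappa=1$ for $\ln n\le r\le n^{o(1)}$, and $\kappa=1-\gamma/2$ for $r=n^\gamma$ with $0<\gamma\le2$. The same holds for the edge clique cover problem.

## 1 INTRODUCTION

In a faithful causal model, two variables are marginally dependent exactly when they have a common ancestor. Pearl and Wermuth (1994) and Textor, Idelberger and Liśkiewicz (2015) described the dependence patterns that a DAG on the observed variables can produce. Most patterns are not of this kind. Textor et al. therefore asked how many hidden variables must be added, and showed that the least number $h$ is NP-hard to compute. Markham and Grosse-Wentrup (2020) later built a method for learning latent structure on the underlying clique cover problem.

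NP-hardness leaves much room. A nearly minimal explanation would often be enough, and so might a running time of $2^{O(n)}$, which is usual in exact structure learning. Here we determine which combinations of accuracy and time are possible.

For a ratio $r=r(n)$, let $\kappa(r)$ be the infimum of all $c$ such that a bounded-error algorithm, running in time $2^{O(n^c)}$, returns a number between $h$ and $rh$ on all sufficiently large inputs.

**Theorem 1.1.** *Assume the randomized Exponential Time Hypothesis. Then $\kappa(r)$ has the following values.*

| ratio $r$ | $\kappa(r)$ |
|---|---|
| $1\le r=o(\log n)$ | $2$ |
| $r=\beta\ln n$, with $0<\beta\le1$ | $2-\beta$ |
| $\ln n\le r\le n^{o(1)}$ | $1$ |
| $r=n^\gamma$, with $0<\gamma\le2$ | $1-\gamma/2$ |

*The same values hold for the edge clique cover number. The upper bounds are unconditional, and come from deterministic algorithms that output a solution.*

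Thus a factor $\ln n$ costs time $2^{O(n)}$. Under the hypothesis, every constant factor costs almost as much as searching through all sets of edges.

For edge clique cover, Lund and Yannakakis (1994) excluded a polynomial-time ratio $n^\delta$ for some $\delta>0$, unless P = NP. Cygan, Pilipczuk and Pilipczuk (2016) proved a conditional lower bound that is doubly exponential in the number of cliques. In terms of $n$, their reduction gives $2^{\Omega(n)}$ for the exact problem. Fomin et al. (2025) review further work. We know of no published bound beyond $2^{\Omega(n)}$ for any ratio. Trade-offs between time and ratio are known for independent set (Chalermsook et al., 2013) and set cover (Cygan et al., 2009, 2020), and our algorithms use standard ideas from that area.

Our contribution is the lower bounds, above all the one for $\beta\ln n$. It meets two obstacles. The hard formula has far more clauses than the graph has nodes, so it must be stored on the edges. Moreover, cliques are defined by pairwise conditions, so we cannot prescribe the available sets as one does for set cover. Both obstacles must be overcome without losing even a constant factor in the ratio.

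Section 3 gives the algorithms. We then construct a proof system with a translation-invariant query pattern (Section 4), turn it into a covering problem with pairwise constraints (Section 5), and use the invariance to fold that problem onto few nodes (Section 6). Section 7 treats polynomial ratios.

## 2 PRELIMINARIES

Let $\mathcal U$ be an undirected graph on a set $V$ of $n$ nodes. A DAG on $V\cup Q$ is *faithful* to $\mathcal U$ if two nodes of $V$ are adjacent in $\mathcal U$ iff they have a common ancestor. Each node counts as its own ancestor. We write $h(\mathcal U)$ for the least possible $|Q|$, and $\theta(\mathcal U)$ for the least number of cliques covering all edges. A node is *simplicial* if it forms a clique with its neighbors, and that clique is a *simplex*. We call an edge *open* if it lies in no simplex.

The Exponential Time Hypothesis (ETH) says that, for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{cN})$ (Impagliazzo et al., 2001). Its randomized form also excludes bounded-error algorithms.

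Degrees of polynomials are total degrees. Distinct polynomials of degree at most $d$ over a field of size $q$ agree on at most a fraction $d/q$ of all points. We use three results on probabilistically checkable proofs.

**Theorem 2.1** (Moshkovitz and Raz, 2008). *Let $H\subseteq F$ be finite fields, $k\ge3$, and $A:F^k\to F$. Choose $z\in F^k$ and $\delta_1,\delta_2\in H^k$ uniformly. Let $p$ be the expected best agreement of $A$, on the plane $z+F\delta_1+F\delta_2$, with a polynomial of degree at most $d$. Degenerate planes count as agreement 1. Then some polynomial of degree at most $kd$ agrees with $A$ on a fraction of $F^k$ that is at least*
$$p-O\big(k|H|^{-1/8}+k(kd/|F|)^{1/4}\big).$$

**Theorem 2.2** (assignment testers; Dinur, 2007, Section 9). *A Boolean circuit can be turned in polynomial time into a 3-CNF formula on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\delta\in(0,1]$ from every accepted input, each extension violates a fraction $\Omega(\delta)$ of the clauses.*

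A *projection game* is a bipartite graph with a map $\pi:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies an edge if $\pi$ sends its left label to its right label.

**Theorem 2.3** (Moshkovitz and Raz, 2010). *For each fixed $\delta>0$, a 3-CNF formula with $N$ clauses can be turned in polynomial time into a projection game of size $N^{1+o(1)}$ with alphabets of constant size. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a fraction $\delta$ can.*

## 3 HIDDEN VARIABLES AND CLIQUE COVERS

Let $\mathcal U^+$ arise from $\mathcal U$ by attaching a pendant neighbor to every node. The last statement of the following lemma is the reduction of Textor et al. (2015).

**Lemma 3.1.** *The number $h(\mathcal U)$ equals the least number of cliques covering the open edges. A cover by $k$ cliques yields a faithful DAG with $k$ hidden nodes in polynomial time. In particular, $h(\mathcal U^+)=\theta(\mathcal U)$.*

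*Proof.* In a faithful DAG, the observed descendants of each source form a clique, and these cliques cover all edges. The clique of an observed source is a simplex. Hence the cliques of the hidden sources cover the open edges.

Conversely, take a cover of the open edges and remove all simplicial nodes from its cliques. No open edge is lost. Give each clique a hidden parent. In each simplex, choose one simplicial node and make it a parent of its neighbors. The chosen nodes are pairwise nonadjacent, so every parent is a source, and the DAG is faithful.

Finally, the open edges of $\mathcal U^+$ are the edges of $\mathcal U$. ∎

Lower bounds therefore need only be proved for $\theta$.

**Proposition 3.2.** *Fix $0<\beta\le1$ and $0<\gamma\le2$. For large $n$, a given set of edges can be covered by cliques*

1. *optimally in time $2^{O(n^2)}$;*
2. *within a factor $\beta\ln n$ in time $2^{O(n^{2-\beta})}$;*
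3. *within a factor $n^\gamma$ in time $2^{O(n^{1-\gamma/2}\log n)}$.*

*Proof.* Dynamic programming over edge sets covers $R$ edges optimally in time $2^{O(R+n)}$. This gives (1).

Let $k\ge1$ be the optimum. A clique covering the most remaining edges can be found in time $2^{O(n)}$, and it covers at least a fraction $1/k$ of them. After $\lceil k(\beta\ln n-2)\rceil$ greedy steps, $O(n^{2-\beta})$ edges remain. Covering these optimally gives (2).

For (3), split the nodes evenly into $p=\lfloor n^{\gamma/2}/\ln n\rfloor$ parts and run the greedy algorithm on the union of every two parts. This uses at most $\binom p2(1+2\ln n)k\le n^\gamma k$ cliques. ∎

## 4 A TRANSLATION-INVARIANT PROOF SYSTEM

In Sections 4–6, $\Psi$ is a 3-CNF formula with $N$ clauses, and $N$ is large. We call a quantity *small* if it is at most $N^{o(1)}$. Put
$$s=\lceil(\log_2 4N)^{1/3}\rceil,\qquad m=s^2,\qquad \ell=s^3.$$
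Let $H$ be the smallest field of characteristic 2 with $|H|\ge\ell^{100}$. Let $F$ be its smallest extension of size $q\ge2^s\ell^{100}$. Then $\log q=O(s)$, the number $|H|^m$ is small, and $G=F^{m+1}$ satisfies $N\le|G|\le N^{1+o(1)}$.

Fix an $\mathbb F_2$-subspace $I\subseteq F$ of size $2^s$, and an $\mathbb F_2$-basis $e_1,\dots,e_\ell$ of $I^m$. Put $e_0=0$ and $d=5m2^s$.

### 4.1 From Formulas to Polynomials

We arithmetize by routing, in the manner of Polishchuk and Spielman (1994) and Ben-Sasson and Sudan (2008), taking care to use only translations.

**Lemma 4.1.** *For each $x\in F^m$ one can compute in polynomial time a circuit $\Phi_x$ of size $q^{O(1)}$ that reads the values $f(c,x+e_i)$, for $c\in F$ and $0\le i\le\ell$, of a function $f:G\to F$. These circuits have the following properties.*

1. *If $\Psi$ is satisfiable, some $f$ of degree at most $d$ satisfies every $\Phi_x$.*
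2. *Otherwise, for every $d'\ge d$, each $f$ of degree at most $d'$ satisfies at most a fraction $4d'/q$ of them.*

*Proof.* Place the three literals of each clause at $p,p+e_1,p+e_2$, using distinct points $p$ in the span of $e_3,\dots,e_\ell$. Let $\pi$ be a permutation of $I^m$ that cycles through the occurrences of each variable and fixes all other points. Beneš routing (Beneš, 1965) writes $\pi=\pi_1\circ\dots\circ\pi_{2\ell-1}$, where $\pi_j(p)\in\{p,p+e_{i(j)}\}$.

Thus $\Psi$ is satisfiable iff there are functions $g_j:I^m\to F$ with
$$g_0^2=g_0,\qquad g_j=g_{j-1}\circ\pi_j,\qquad g_{2\ell-1}=g_0,$$
such that $g_0$ satisfies the clauses. Each of these $O(\ell)$ conditions says that an expression $E(p)$ vanishes on $I^m$. The expression has degree at most 3 in the values $g_j(p+e_i)$, and its coefficients are known functions of $p$.

Interpolate the coefficients and the $g_j$ by polynomials of degree at most $m2^s$. By polynomial division, $E$ vanishes on $I^m$ iff
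$$E(x)=\sum_{i=1}^m g_{E,i}(x)\prod_{a\in I}(x_i-a)\tag{1}$$
for polynomials $g_{E,i}$ of degree at most $\deg E\le4m2^s$.

Give each of the $O(\ell m)$ unknown polynomials its own name $c\in F$, and represent it as $f(c,\cdot)$. The circuit $\Phi_x$ checks all equations (1) at $x$. Interpolation in $c$ proves the first claim. For the second, at least one equation is not a polynomial identity, and its degree is at most $4d'$. ∎

### 4.2 Windows and Their Labels

Fix a curve $\Gamma:F\to F^m$ of degree at most $\ell$ with $\Gamma(\nu_i)=e_i$ for distinct $\nu_0,\dots,\nu_\ell$.

**Definition 4.2.** A *window* is a triple $u=(x,\delta_1,\delta_2)\in F^m\times H^{m+1}\times H^{m+1}$. At the *position* $\xi=(c,\nu,\mu_1,\mu_2)\in F^4$ it sees the point
$$u(\xi)=(c,\,x+\Gamma(\nu))+\mu_1\delta_1+\mu_2\delta_2 .$$
The pair $(u,\xi)$ is a *port* of that point. A *label* of $u$ is a polynomial $w:F^4\to F$ of degree at most $\ell d$ whose values $w(c,\nu_i,0,0)$ satisfy $\Phi_x$.

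Every point has exactly $D=q^3|H|^{2m+2}$ ports, and $D$ is small. The set
$$\Delta=\{u(\xi)-u(\xi') : u \text{ a window},\ \xi,\xi'\in F^4\}$$
is also small, because $x$ cancels. This is the property that Section 6 will exploit.

**Lemma 4.3.** *If $\Psi$ is satisfiable, there is an $f:G\to F$ such that $f\circ u$ is a label of every window $u$. Otherwise, for every $A:G\to F$ and every choice of labels $w_u$ for some of the windows,*
$$\Pr_{u,\xi}\big[w_u\text{ is defined and }w_u(\xi)=A(u(\xi))\big]\le\ell^{-4}.$$

*Proof.* The first statement follows from Lemma 4.1. For the second, put $d'=(m+1)\ell d$, so that $d'/q\le\ell^{-97}$. List all polynomials of degree at most $d'$ that agree with $A$ on at least a fraction $\ell^{-5}$ of $G$. By inclusion–exclusion there are at most $2\ell^5$. Let $X$ be the set of points where $A$ agrees with a listed polynomial.

For a listed $f$, the equality $w_u=f\circ u$ implies that $f$ satisfies $\Phi_x$. If the equality fails, its two sides agree on at most a fraction $\ell d'/q$ of the positions. Agreement at a point of $X$ therefore has probability at most $2\ell^5(4+\ell)d'/q$.

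Obtain $A'$ from $A$ by replacing its values on $X$ with the $(d'+1)$-st power of the first coordinate. Every polynomial of degree at most $d'$, listed or not, agrees with $A'$ on at most a fraction $\ell^{-5}+(d'+1)/q$ of $G$. As $\mu_1,\mu_2$ vary, $u(\xi)$ ranges over a plane distributed as in Theorem 2.1. On that plane, $w_u$ has degree at most $\ell d$. Applying the theorem to $A'$ bounds the probability of agreement outside $X$ by $\ell^{-5}+O(\ell^{-11})$. The two bounds sum to less than $\ell^{-4}$. ∎

## 5 COVERING UNDER PAIRWISE CONSTRAINTS

Fix $0<\varepsilon<1/10$ and an integer $M=N^{\Theta(1)}$. We now construct a covering problem with a gap of nearly $\ln M$, in which the admissible sets are defined by conditions on pairs.

### 5.1 Partitions

The logarithm comes from a variant of the partition systems of Feige (1998).

**Lemma 5.1.** *In time $2^{N^{o(1)}}$ one can construct sets $T(j,y)\subseteq[M]$, for $j\in[D]$ and $y\in F$, with these properties.*

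1. *For fixed $y$ they partition $[M]$. For fixed $j$ they are disjoint.*
2. *Let $J_y\subseteq[D]$ satisfy $|J_y|\le\varepsilon D$ for all $y$. If the sets $T(j,y)$ with $j\in J_y$ cover $[M]$, then $\sum_y|J_y|>(1-4\varepsilon)D\ln M$.*

*Proof.* We choose injections $\iota_1,\dots,\iota_M:F\to[D]$ and put $T(j,y)=\{e:\iota_e(y)=j\}$. This gives (1).

Consider a family $(J_y)$ with $|J_y|\le\varepsilon D$ and $\sum_y|J_y|\le(1-4\varepsilon)D\ln M$. Since $q\le\varepsilon D$, a random injection has $\iota(y)\notin J_y$ for all $y$ with probability at least
$$\prod_y\Big(1-\frac{|J_y|}{D-q}\Big)\ge\exp\Big(-\frac{\sum_y|J_y|}{(1-2\varepsilon)D}\Big)\ge M^{2\varepsilon-1}.$$
Choose each injection by exhaustive search so that it avoids at least this fraction of the families not yet avoided. After $M$ steps, at most $2^{qD}\exp(-M^{2\varepsilon})<1$ families remain. ∎

### 5.2 Labels as Colorings

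Next we encode labels by 3-colorings. As in the zero-knowledge proof of Goldreich, Micali and Wigderson (1991), the six permutations of a proper coloring give an edge each ordered pair of distinct colors exactly once. This will let us cover without waste.

**Lemma 5.2.** *There are a constant $\alpha>0$ and a power of two $L=q^{O(1)}$ such that, for each window $u$, one can construct in polynomial time*

- *a graph with a distinguished oriented edge, the* palette;
- *for each position $\xi$, a list $E_\xi$ of $L$ oriented edges, of which at least $\alpha L$ are the palette;*
- *for each $\xi$ and $y\in F$, a partial coloring $\psi_{\xi,y}$ that gives the palette the colors $(0,1)$.*

*They have the following properties.*

1. *For every label $w$, some proper 3-coloring extends all the $\psi_{\xi,w(\xi)}$.*
2. *Each partial 3-coloring $\varphi$ determines at most one label $w_\varphi$, such that the following holds for all $\xi$ and $y$. Suppose that $\varphi$ properly colors more than $(1-\alpha)L$ entries of $E_\xi$. Suppose also that, after renaming colors to make the palette $(0,1)$, it does not contradict $\psi_{\xi,y}$. Then $w_\varphi$ exists and $y=w_\varphi(\xi)$.*

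*Proof.* Let $\mathrm{Enc}$ be an explicit binary linear code for tables $F^4\to F$, of length $q^{O(1)}$ and constant relative distance. Identify $y\in F$ with the constant table. For each $\xi$, apply Theorem 2.2 to a circuit accepting exactly the pairs $(\mathrm{Enc}(w),\mathrm{Enc}(w(\xi)))$ in which $w$ is a label of $u$. The variables of the first string are shared by all $\xi$. All other variables are private to $\xi$.

Apply the usual reduction to 3-coloring. It has one triangle naming the colors false ($0$), true ($1$) and neutral, one triangle per variable, and a gadget of constant size per clause. The palette is the edge from false to true. For each clause belonging to $\xi$, put into $E_\xi$ the naming triangle, the triangles of its variables, and its gadget. Repeat the lists cyclically to a common length $L$, which changes frequencies by a factor of at most two. Let $\psi_{\xi,y}$ color the variables of the second string by $\mathrm{Enc}(y)$. Property (1) follows.

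If $\varphi$ colors the palette properly, rename the colors and read off the shared string, using 0 where no truth value is given. Let $w_\varphi$ be the label whose encoding is closer to this string than half the code distance, if there is one.

Under the assumptions of (2), set the second string to $\mathrm{Enc}(y)$ and read all other variables from $\varphi$ in the same way. Every clause whose listed edges are properly colored is satisfied, so only a fraction $O(\alpha)$ of the clauses fail. Hence both strings lie within relative distance $O(\alpha)$ of an accepted pair. For small enough $\alpha$, this pair encodes $w_\varphi$ and $y$. ∎

Choose $t=O(\log q)$ with $(1-\alpha)^t\le q^{-2}$, and take $t$ copies of the graph of each window. A *token* specifies, for each copy, an index in $[L]$ and an ordered pair of distinct colors. The set $Z$ of tokens has size $(6L)^t=2^{O(s^2)}$, which is small. Put $K=6^t$.

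Within a window, a *placed token* $(\xi,z)$ colors the indexed edge of $E_\xi$ in each copy. Two placed tokens *agree* if they never give different colors to the same node of the same copy. We say that $(\xi',z')$ *permits $y$ at* $(\xi,z)$ if the following holds in every copy in which $z$ selects the palette: after the renaming that turns the colors of $z$ into $(0,1)$, the colors of $z'$ do not contradict $\psi_{\xi,y}$.

### 5.3 Blocks and Teams

Put $\Lambda_0=q^8|Z|^2$ and $\Lambda_1=q^4|Z|D^2\Lambda_0$. Let $P$ be the least power of 6 with $P\ge\ell^2D^3\Lambda_1$. These numbers are small. A *hub* is a pair $(u,p)$ of a window and an index $p\in[P]$.

Identify $[P]\times Z$ with a ring that is the product of a field of characteristic 2 and a field of characteristic 3. Both fields have at least $D$ elements, so the ring contains $r_1,\dots,r_D$ with invertible differences. Let $\Omega$ be the set of pairs of ring elements. For $\omega=(\omega_0,\omega_1)\in\Omega$, put $(p_j,z_j)=\omega_0+r_j\omega_1$. For uniform $\omega$, these $D$ values are uniform and pairwise independent. Any two of them determine $\omega$.

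**Definition 5.3.** Number the ports of each point $v$ as $(u_j,\xi_j)$, $j\in[D]$. A *block* is a pair $B=(v,\omega)\in G\times\Omega$ for which $p_1,\dots,p_D$ are distinct. Its $j$-th hub is $(u_j,p_j)$, and there it holds the placed token $(\xi_j,z_j)$.

Distinct blocks $B,B'$ are *linked* if their tokens agree at some common hub. For linked blocks, $S(B,B')$ is the union of the sets $T(j,y)$ over all $j$ and $y$ such that the $j$-th hub of $B$ is a common hub, the two tokens agree there, and the token of $B'$ permits $y$ at that of $B$.

A *team* is a set $C$ of pairwise linked blocks. It *covers* $(B,e)\in C\times[M]$ if $e\in S(B,B')$ for all $B'\in C\setminus\{B\}$. We write $\mathrm{cov}$ for the least number of teams covering all pairs of a block and an element of $[M]$.

Two distinct hubs have at most $\Lambda_0$ blocks in common, since the two positions and the two tokens determine the block. We use this to show that every team behaves almost like a short list of labels.

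**Lemma 5.4.** *In every team $C$, one can declare at most $\Lambda_1$ blocks* spoiled *so that the following holds if any block remains. There are a hub $(u,p)$ common to all blocks of $C$, a list of at most $t$ labels of $u$, and sets $Y_C(\xi,z)\subseteq F$ with these properties.*

1. *If $(u,p)$ is the $j$-th hub of an unspoiled block $B\in C$ and $C$ covers $(B,e)$, then $e\in T(j,y)$ for some $y\in Y_C(\xi_j,z_j)$.*
2. *For every $\xi$, the numbers $\mu_C(\xi,y)=\frac K{|Z|}\,|\{z:y\in Y_C(\xi,z)\}|$ satisfy*
$$\sum_y\mu_C(\xi,y)\le1+\frac1q,\qquad \mu_C(\xi,y)\le\mathbf 1[\,y=w(\xi)\text{ for a listed }w\,]+q^{-2}.$$

*Proof.* Suppose that no hub is common to all blocks of $C$. Given any hub, choose a block of $C$ that lacks it. Every block of $C$ shares a hub with the chosen one, so at most $D\Lambda_0$ blocks of $C$ have the given hub. Summing over the hubs of one block gives $|C|\le D^2\Lambda_0$. In this case we spoil all of $C$.

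Otherwise fix a common hub. Call a placed token *heavy* if more than $D\Lambda_0$ blocks of $C$ hold it there. Spoil the blocks whose token is not heavy. There are at most $q^4|Z|D\Lambda_0$ of them.

For any $B\in C$, each heavy token is held by some $B'\in C$ that shares no other hub with $B$. Hence the heavy tokens agree pairwise, and they define partial colorings $\varphi_1,\dots,\varphi_t$ of the copies. List those labels $w_{\varphi_i}$ that exist. For heavy $(\xi,z)$, let $Y_C(\xi,z)$ consist of the $y$ that all heavy tokens permit at $(\xi,z)$. For other tokens let it be empty. The blocks $B'$ just described give (1), because the sets $T(j,y)$ are disjoint for fixed $j$.

Fix $\xi$. A heavy token at $\xi$ is determined by its $t$ indices, so there are at most $L^t=|Z|/K$ of them. Call copy $i$ *good* if $\varphi_i$ properly colors more than $(1-\alpha)L$ entries of $E_\xi$. If a heavy token selects the palette in a good copy $i$, then $Y_C(\xi,z)$ contains at most the value $w_{\varphi_i}(\xi)$, by Lemma 5.2.

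Any other heavy token avoids the palette in each good copy, and selects a properly colored edge in each remaining copy. There are at most $(1-\alpha)^tL^t\le q^{-2}L^t$ such tokens, and each contributes at most $q$ values. This proves (2). ∎

Let $k_0$ be $K$ times the number of hubs. Then $k_0=KP|G|D/q^4\ge|G|$.

**Proposition 5.5.** *If $\Psi$ is satisfiable, then $\mathrm{cov}\le k_0$. Otherwise $\mathrm{cov}\ge(1-5\varepsilon)k_0\ln M$.*

*Proof.* Let $\Psi$ be satisfiable, and take $f$ from Lemma 4.3. For each hub $(u,p)$, take the proper coloring that belongs to $f\circ u$ and permute its colors separately in the $t$ copies. For each of the $K$ choices, the blocks whose token at this hub matches the coloring form a team. Each block $(v,\omega)$ lies in exactly one of the teams of its $j$-th hub, and that team covers its elements in $T(j,f(v))$. As $j$ varies, these sets exhaust $[M]$.

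Now let $\Psi$ be unsatisfiable. Consider a cover by $\rho k_0$ teams, where we may assume $\rho\le\ln M=O(\ell)$. Choose $(v,\omega)\in G\times\Omega$ uniformly. It fails to be a block with probability at most $D^2/P=o(1)$. It is spoiled by some team with probability at most
$$\frac{\rho k_0\Lambda_1}{|G|P^2|Z|^2}\le\frac{\rho D\Lambda_1}{P}=o(1).$$

Assign each team with an unspoiled block to its hub from Lemma 5.4. Let $J_y$ be the set of $j$ such that $y\in Y_C(\xi_j,z_j)$ for some team $C$ assigned to $(u_j,p_j)$. Then
$$\Pr[j\in J_y\mid v]\le\frac1{KP}\sum_C\mu_C(\xi_j,y),\tag{2}$$
where the sum runs over the teams assigned to any hub of $u_j$. Write $KP\rho_u$ for the number of teams assigned to hubs of a window $u$. The average of $\rho_u$ is at most $\rho$, and a uniform port has a uniform window. Therefore
$$\mathbb E\sum_y|J_y|\le(1+1/q)\rho D.\tag{3}$$

We claim that $\max_y|J_y|\le\varepsilon D$ with probability $1-o(1)$. Call a port *overloaded* if its window has $\rho_u>\ell^2$. Such ports form a fraction $O(1/\ell)$ of all ports. So with probability $1-o(1)$, the point $v$ has at most $\varepsilon D/3$ of them. Let $J'_y$ be $J_y$ without the overloaded ports.

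Label each window at random, by choosing one of its teams and one of the $t$ places in that team's list. The window stays unlabeled if it has no team or the place is empty. Let $\pi_v(y)$ be the probability that $w_u(\xi)=y$ at a uniform port $(u,\xi)$ of $v$. Lemma 4.3, with $A(v)$ a maximizer of $\pi_v$, gives $\mathbb E\max_y\pi_v(y)\le\ell^{-4}$. By (2) and Lemma 5.4,
$$\mathbb E\big[\,|J'_y|\;\big|\;v\big]\le\ell^2\big(t\,\pi_v(y)+q^{-2}\big)D .$$
Since $t\le\ell$, with probability $1-o(1)$ these conditional means are all at most $\varepsilon D/3$.

Given $v$, the number $|J'_y|$ is a sum of pairwise independent indicators, so its variance is at most $D$. By Chebyshev's inequality, the probability that it exceeds its mean by $\varepsilon D/3$ for some $y$ is at most $9q/(\varepsilon^2D)=o(1)$. This proves the claim.

If $(v,\omega)$ is a block that no team spoils, the sets $T(j,y)$ with $j\in J_y$ cover $[M]$. Lemma 5.1 now gives $\sum_y|J_y|>(1-4\varepsilon)D\ln M$ with probability $1-o(1)$. Comparison with (3) yields $\rho\ge(1-5\varepsilon)\ln M$. ∎

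## 6 LOGARITHMIC RATIOS

We now represent each pair $(B,e)$ by an edge, reusing every node many times. Fix $0<\beta<1$. View $G$ as a vector space over $\mathbb F_2$, and write $G=G_1\oplus G_2$ with $\dim G_2=\lceil\dim G/(2-\beta)\rceil$. Set $M=\lceil|G_2|^\beta\rceil$. Then
$$M|G_1|=O(|G_2|),\qquad |G_2|=N^{1/(2-\beta)+o(1)}.$$

**Proposition 6.1.** *In time $2^{N^{o(1)}}$ one can construct a graph $\mathcal U$ with at most $N^{1/(2-\beta)+o(1)}$ nodes such that $\mathrm{cov}\le\theta(\mathcal U)\le\mathrm{cov}+o(|G|)$.*

*Proof.* **Types.** Let $\Delta_i$ be the projection of $\Delta$ to $G_i$, and note that $0\in\Delta_i$. Choose a maximal subspace $W_i\subseteq G_i$ with
$$W_i\cap(\Delta_i+\Delta_i)=\{0\}.\tag{4}$$
By maximality, every coset of $W_i$ meets $\Delta_i+\Delta_i$, so $W_i$ has small index. Put $R=|\Delta||\Omega|$. Shrink $W_2$, if necessary, so that its index is at least $\ell R^6$ but still small. Let $W=W_1\oplus W_2$.

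The *type* of $B=(v,\omega)$ is $\tau(B)=(v+W,\omega)$. The number of types is small, and each has at most $|W|$ blocks. The points of linked blocks differ by an element of $\Delta$. By (4), linked blocks therefore have different types, and a block is linked to at most one block of each type.

Call two types *related* if they contain linked blocks. This relation is a graph of degree at most $R$. Color the types with $O(R^3)$ colors so that distinct types within distance 3 get different colors. The ordered pairs of related types with a given ordered pair of colors then form an induced matching.

**Nodes and edges.** For $B=(v_1+v_2,\omega)$ and $e\in[M]$, define the nodes
$$a(B,e)=(\tau(B),v_1,e),\qquad b(B)=(\tau(B),v_2).$$
We call the $M$ nodes $a(B,\cdot)$ the *row* of $B$. Many blocks share a row or a $b$-node. In total there are at most $N^{o(1)}(M|G_1|+|G_2|)$ nodes. We add three kinds of edges.

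1. The row of $B$ together with $b(B)$ is a clique. The edges $a(B,e)-b(B)$ are called *essential*.
2. For each ordered pair of linked blocks $B,B'$, join their rows completely and join $b(B)$ to $b(B')$. Also join $a(B,e)$ to $b(B')$ for $e\in S(B,B')$. The clique $\{a(B,e):e\in S(B,B')\}\cup\{b(B')\}$ is called the *fan* of $(B,B')$.
3. Each ordered pair of related types has at most $|W|$ fans. For each ordered pair of colors, distribute its fans into $|W|$ batches, with at most one fan per pair of types in each batch. Make the union of each batch a clique.

The edges that are new in step 3 join distinct, unrelated types. They join types of equal color if both ends are $a$-nodes or both are $b$-nodes. Otherwise they join types of different colors.

**Upper bound.** A team $C$ gives a clique, consisting of the nodes $b(B)$ for $B\in C$ and the nodes $a(B,e)$ for the pairs it covers. Hence $\mathrm{cov}$ cliques cover the essential edges. The $O(R^6|W|)=o(|G|)$ batches cover all fans and all edges of step 3.

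The remaining edges lie within one row, between two rows, or between two $b$-nodes. Step 2 joins each row to at most $R|\Delta|$ rows, and likewise for $b$-nodes. So $N^{o(1)}|G_2|$ further cliques suffice. This is $o(|G|)$ because $\beta<1$.

**Lower bound.** Suppose that a clique contains the essential edges of $(B,e)$ and $(B',e')$, where $B\ne B'$ have points $v,v'$. It suffices to show that $B,B'$ are linked and $e\in S(B,B')$. The essential edges of any clique are then covered by a single team.

The two types cannot be equal, since no edge joins distinct rows of one type or distinct $b$-nodes of one type. Nor can they be distinct and unrelated. In that case the edge $b(B)-b(B')$ would force equal colors, and the edge $a(B,e)-b(B')$ would force different colors.

So the types are related, and all edges between them come from step 2. The edges between the rows and between the $b$-nodes give $v_i+v'_i\in\Delta_i$ for $i=1,2$. The edge $a(B,e)-b(B')$ comes from linked blocks $\tilde B,\tilde B'$ with
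$$a(\tilde B,e)=a(B,e),\qquad b(\tilde B')=b(B'),\qquad e\in S(\tilde B,\tilde B').$$
The point $\tilde v$ of $\tilde B$ has $\tilde v_1=v_1$ and $\tilde v_2+v_2\in W_2$. Also $\tilde v_2+v_2=(\tilde v_2+v_2')+(v_2'+v_2)\in\Delta_2+\Delta_2$. By (4), $\tilde B=B$. The same argument with the coordinates exchanged gives $\tilde B'=B'$. ∎

**Theorem 6.2.** *Let $0<\beta_0<1$ and $c<2-\beta_0$. Under ETH, no deterministic algorithm approximates $\theta$ or $h$ within $\beta_0\ln n$ in time $2^{O(n^c)}$. Under randomized ETH, no bounded-error algorithm does.*

*Proof.* Choose $\beta$ with $\beta_0<\beta<\min(1,2-c)$, and $\varepsilon$ with $(1-5\varepsilon)\beta>\beta_0$. Both $\mathcal U$ and $\mathcal U^+$ have $n\le N^{1/(2-\beta)+o(1)}$ nodes, so $\ln M\ge(\beta-o(1))\ln n$. By Propositions 5.5 and 6.1, the number $\theta(\mathcal U)=h(\mathcal U^+)$ is at most $(1+o(1))k_0$ if $\Psi$ is satisfiable, and at least $(1-5\varepsilon)k_0\ln M$ otherwise. The algorithm would distinguish these cases in time $2^{o(N)}$. ∎

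## 7 POLYNOMIAL RATIOS

For larger ratios the gap comes from the size of cliques. We use the consistency graph of Feige et al. (1996). Feige and Kilian (1998) covered its nodes by randomizing a correct proof, whereas we must cover its edges. The notation in this section is independent of Sections 4–6.

The test in the next lemma is a variant of that of Samorodnitsky and Trevisan (2000), analyzed as by Håstad and Wigderson (2003). As in Chan (2016), its queries go to separate tables and its accepted answers form a group. Let $\mathcal C$ be the group of the $2^{2k-1}$ sign matrices of size $k\times k$ and rank one, under entrywise multiplication.

**Lemma 7.1.** *Fix $k\ge3$ and $0<\eta<1/2$. For a formula with $N$ clauses there is a polynomial-time randomized test of the following form. A proof consists of $k^2$ tables of signs, of total length $N'=N^{1+o(1)}$. The test nonadaptively reads one entry of each table, possibly negated, and accepts iff the resulting matrix lies in $\mathcal C$. If the formula is satisfiable, some proof passes with probability at least $1-k^2\eta$. Otherwise none passes with probability above $\sigma=2^{2k-k^2}$.*

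*Proof.* Take the game of Theorem 2.3. For each left vertex $u$, table $(i,j)$ holds an odd function $g_{ij,u}:\{\pm1\}^{\Sigma_1}\to\{\pm1\}$, with one entry per antipodal pair of inputs.

Choose a right vertex $v$ with probability proportional to its degree. Choose $k$ independent edges $(u_j,v)$, with maps $\pi_j$. Choose uniform $x_i\in\{\pm1\}^{\Sigma_2}$ and $y_j\in\{\pm1\}^{\Sigma_1}$, and noise vectors $e_{ij}$ whose entries are independently $-1$ with probability $\eta$. Read
$$Q_{ij}=g_{ij,u_j}\big((x_i\circ\pi_j)\,y_j\,e_{ij}\big).$$
The coordinate functions of a satisfying labeling pass unless noise hits one of $k^2$ entries.

For soundness, Fourier expansion of the indicator of $\mathcal C$ bounds the acceptance probability by $\sigma/2+\max_{S\ne\emptyset}|b_S|$, where $b_S=\mathbb E\prod_{(i,j)\in S}Q_{ij}$. Fix $(i,j)\in S$, and condition on all choices except edge $j$, $x_i$, $y_j$ and $e_{ij}$. The product becomes $Q_{ij}\,f(x_i)f'(y_j)$ for sign functions $f,f'$, where $f$ does not depend on edge $j$. With $g=g_{ij,u_j}$, its mean over $x_i,y_j,e_{ij}$ is
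$$\sum_{X\subseteq\Sigma_1}\hat g(X)\,\hat f'(X)\,\hat f(X^*)\,(1-2\eta)^{|X|}.$$
Here $X^*$ consists of the labels with an odd number of $\pi_j$-preimages in $X$. Cauchy–Schwarz and the bound $(1-2\eta)^{2|X|}\le1/(4\eta|X|)$ give
$$4\eta\,b_S^2\le\mathbb E\sum_{X\neq\emptyset}\hat g(X)^2\hat f(X^*)^2/|X|.$$

Let each left vertex draw $X$ with probability $\hat g(X)^2$ and take a random element as its label. Let each right vertex sample the conditioned choices and do the same with $f$. Since $g$ is odd, $|X|$ is odd and $X^*\ne\emptyset$. The right side above is therefore at most the expected fraction of satisfied edges, which is at most $\delta$. Taking $\delta=\eta\sigma^2$ gives $|b_S|\le\sigma/2$. ∎

**Theorem 7.2.** *Let $0<\gamma_0<2$ and $c<1-\gamma_0/2$. Under randomized ETH, no bounded-error algorithm approximates $\theta$ or $h$ within $n^{\gamma_0}$ in time $2^{O(n^c)}$.*

*Proof.* Choose $a<1$ with $\gamma_0/2<a<1-c$. Then choose a large constant $k$, and after it a large constant $P$ and a small constant $\eta$. Let $t$ be least with $\sigma^{-t}\ge(N')^{a/(1-a)}$, and put $n_0=N'\sigma^{-t}$. Then
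$$N'=\Theta(n_0^{1-a}),\qquad n_0\le\sigma^{-t/a},\qquad 2^{kt}\le n_0^{1/(k-2)}.$$

We use $t$ rounds, each with $P$ separate proofs. A *run* chooses, in each round, a random one of these proofs and a random execution of the test. Draw $n_0$ independent runs. A node of $\mathcal U$ is a run together with $t$ answers from $\mathcal C$. It prescribes the entries that the run reads. Two nodes are adjacent if their prescriptions do not conflict. There are $n_0|\mathcal C|^t=n_0^{1+O(1/k)}$ nodes.

Suppose the formula is unsatisfiable. A clique contains at most one node per run, and all its runs accept a single assignment to the $tP$ proofs. A fixed assignment is accepted by at most $n_0\sigma^t=N'$ runs in expectation. A Chernoff bound and a union bound over the $2^{tPN'}$ assignments show that, with probability $1-o(1)$, all cliques have at most $7tPN'$ nodes.

Two runs that use different proofs in every round give an edge. These events have probability $(1-1/P)^t\ge2^{-t}$ and are pairwise independent. With probability $1-o(1)$ there are thus $\Omega(n_0^22^{-t})$ edges, and then
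$$\theta(\mathcal U)\ge n_0^{2a-O(1/k)}.$$

Suppose the formula is satisfiable, and fix the proof $\Pi$ from Lemma 7.1. Call a round *exceptional* for two distinct runs if they choose the same proof in it, or if either execution rejects $\Pi$. Rounds are exceptional independently, with probability at most $p=1/P+2k^2\eta$. The chance of $t/k$ or more exceptional rounds is at most $2^tp^{t/k}$. This is below $n_0^{-3}$ once $p$ is small enough in terms of $k$ and $a$. So with probability $1-o(1)$, every pair of runs has fewer than $t/k$ exceptional rounds.

Now fill in the $tP$ proofs independently. With probability $1/2$, use uniformly random signs. Otherwise draw a uniform matrix from $\mathcal C$, and multiply each table of $\Pi$ by the corresponding entry. The nodes consistent with the result form a clique.

Fix an edge. In a round that is not exceptional, both ends are matched with probability at least $(2|\mathcal C|)^{-2}=2^{-4k}$. In an exceptional round, the random signs match both with probability at least $2^{-2k^2-2}$. The edge thus lies in the clique with probability at least $2^{-7kt}$. Independent repetition gives
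$$\theta(\mathcal U)=O(2^{7kt}\log n_0)=n_0^{O(1/k)}.$$

For large $k$ the gap exceeds $n^{\gamma_0}$, while $n^c=o(N)$. Here $n$ may count the nodes of either $\mathcal U$ or $\mathcal U^+$. The algorithm would therefore contradict randomized ETH. ∎

*Proof of Theorem 1.1.* The upper bounds follow from Lemma 3.1 and Proposition 3.2. Theorems 6.2 and 7.2 give the lower bounds for $0<\beta<1$ and $0<\gamma<2$, and the one for $\gamma=2$ is trivial. A smaller ratio can only be harder to achieve. Letting $\beta\to0$ therefore gives the first row. Letting $\gamma\to0$ gives the third row and the case $\beta=1$. ∎

## 8 DISCUSSION

Under randomized ETH, we have determined the time exponent for explaining marginal independencies with nearly the fewest hidden variables. As the ratio improves from $n^2$ to $\ln n$, the exponent rises from 0 to 1. The entire further rise to 2 takes place between the ratios $\ln n$ and $o(\log n)$.

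Conditional independence tests do not remove this cost. For $\mathcal U^+$, all DAGs built in Lemma 3.1 with the pendant nodes as sources have the same $d$-separations among observed nodes. Indeed, a hidden node occurs on a walk only as a fork between two neighbors in $\mathcal U$, and every such pair has one. A reduction can therefore answer all $d$-separation queries itself, using the DAG with one hidden node per edge of $\mathcal U$. The fewest hidden nodes that reproduce these answers is still $\theta(\mathcal U)$.

Our bounds concern the worst case, and they leave factors $n^{o(1)}$ in the exponent undetermined. It also remains open whether Theorem 7.2 holds for deterministic algorithms under deterministic ETH, as Theorem 6.2 does.
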